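# Pricing Bermudan options – The interpolation threshold of PDE-regularized regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamdi and Marcus replace the Longstaff-Schwartz regression by a least-squares fit on a grid, penalized by the discretized pricing equation without boundary conditions. We ask how many paths are needed before this penalty has any effect. Consider a Black-Scholes model with $d$ assets, bounded payoffs and fixed exercise dates, with $M$ paths and mesh $\delta\to0$. If $M\delta^{d-1}\to0$, the in-sample price converges to the value under perfect foresight, for every smoothing parameter. If $M\delta^{d-1}\to\infty$ and there are no ties, the extent of the grid and the smoothing parameter can be chosen so that it converges to the Bermudan price. For two assets, the sample size at which interpolation ends is determined with its sharp constant, which is of Cheeger type. This follows from a limit law for the rank of a random set with respect to a five-point equation. In particular, discrete harmonic functions on an $\ell\times\ell$ grid have $4\ell-4$ degrees of freedom, but their threshold for interpolation at uniformly random nodes is $(2+\sqrt2)\ell$.

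**Keywords:** Optimal stopping, regularization, look-ahead bias, Bermudan options, discrete harmonic functions, Cheeger constant.

## 1 Introduction

In the algorithm of Longstaff and Schwartz [12], the same simulated paths are used to estimate the continuation values and to compute the price. If the regression reproduces its data, each path is stopped with knowledge of its own future. The algorithm then returns the expected maximum of the payoffs, known as the prophet's value.

In 2011, Hamdi and Marcus [9] proposed a regression with one coefficient for each node of a grid. To prevent overfitting, they penalize the residual of the discretized backward equation at the interior nodes. They prove convergence of the regression when the number of paths tends to infinity before the grid is refined. In examples with one asset, they find that the price depends little on the smoothing parameter.

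The penalty does not see solutions of the homogeneous equation. With one asset, these form a space of dimension two. With several assets, the dimension is the number of boundary nodes. It is therefore natural to ask how many randomly placed observations such solutions can fit exactly, and what price results.

This paper answers the question in the Black-Scholes model with bounded payoffs, for the standard difference scheme in Brownian coordinates. For $d\ge2$ assets and mesh $\delta$, the critical number of paths has order $\delta^{1-d}$ (Propositions 1 and 2). Without a penalty, overfitting persists up to order $\delta^{-d}$, so the penalty saves one dimension. The main results, Propositions 3 and 4, concern $d=2$. They give the limiting rank of the sample and the sharp interpolation threshold, for any sampling law with a bounded density. The threshold cannot be found by counting boundary nodes. It is reached when some rectangle with diagonal sides contains more sample points than its suitably normalized perimeter.

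Look-ahead bias has been studied by Woo, Liu and Choi [15], who bound it in terms of the ratio of regressors to paths. Here the effective number of regressors is the unknown. Dobson, Li and Zhai [6] project Monte Carlo data onto the kernel of a difference operator without boundary conditions. The dimension count in Proposition 2 is of the same kind as theirs, but they have data at every node. Overfitting in spite of a PDE penalty is known for neural networks [8], and kernel versions of the method include an additional Sobolev penalty [7]. We know of no earlier determination of an interpolation threshold for a difference equation in more than one variable.

Ranks of harmonic extension maps are known to be related to disjoint paths and cuts, notably for boundary vertices of circular planar networks [5]. That theory does not cover points scattered in the interior. Unique continuation in the plane was proved by Buhovsky, Logunov, Malinnikova and Sodin [3] and by Bou-Rabee, Cooperman and Ganguly [1], for solutions which are small on a set of density close to one. The present problem requires control of spaces of solutions which vanish on a set of arbitrarily small positive density.

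Several ideas are borrowed. Lemma 3 is a dual form of the polynomial structure on diagonals used in [3], and Lemma 6 adapts the planarity argument of [1]. Lemma 5 uses a syzygy bundle on a curve (cf. [2]) and a differentiation argument of Grauert-Mülich type. The strategy of finding a solid piece inside the closure of a random set comes from work on rigidity of random graphs [11], [13].

Section 2 introduces the model and the rank. Section 3 describes the algorithm and treats any number of assets. Section 4 contains the sharp results for two assets. The constants are evaluated in Section 5, and Section 6 discusses the limitations.

## 2 Preliminaries

### 2.1 Asset dynamics

Under the pricing measure, let $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion in $\mathbb R^d$ and $\theta\in\mathbb R^d$. In a Black-Scholes model with any correlations, the log-prices at each time are affine functions of such a process.

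The exercise dates are $t_k=k\Delta t$, $1\le k\le N$, with $N\ge2$ and $\Delta t$ fixed. A contract is given by its discounted payoffs $Z_k=\Phi_k(X_{t_k})$, where $\Phi_k:\mathbb R^d\to[0,1]$ is measurable.

### 2.2 Stopping times

The Bermudan price and the prophet's value are
$$V=\sup_\tau\mathbb E Z_\tau,\qquad V^*=\mathbb E\max_k Z_k,$$
where $\tau$ ranges over stopping times. Set $Y_{N-1}=Z_N$ and, for $k=N-1,\dots,1$,
$$f_k(X_{t_k})=\mathbb E[Y_k\mid X_{t_k}],\qquad Y_{k-1}=\begin{cases}Z_k,& f_k(X_{t_k})<Z_k,\\ Y_k,&\text{otherwise.}\end{cases}$$
Then $V=\mathbb EY_0$. Each $f_k$ is the convolution of a bounded function with a Gaussian density, so it has bounded derivatives of all orders.

### 2.3 Difference operators

Let $\Pi=\{-n,\dots,n\}^d$ and $\Pi^\circ=\{-n+1,\dots,n-1\}^d$. The node $x$ is placed at $\delta x$. Consider
$$(Lu)(x)=\sum_e a_e\,u(x+e)-a_0u(x),\qquad a_e>0,\quad a_0\ge\sum_e a_e,\tag{1}$$
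where $e$ ranges over the vectors $\pm e_1,\dots,\pm e_d$. Let $B:\mathbb R^\Pi\to\mathbb R^{\Pi^\circ}$ be given by $Bu=(Lu)|_{\Pi^\circ}$. In the pricing problem, $\delta$ is small and
$$a_{\pm e_i}=\frac1{2\delta^2}\pm\frac{\theta_i}{2\delta},\qquad a_0=\frac d{\delta^2}+\frac1{\Delta t}.$$
Then $Bc+v/\Delta t=0$ is one implicit step of the backward equation, from values $v$ at $t_{k+1}$ to values $c$ at $t_k$.

Identify $L$ with the Laurent polynomial $\sum_ea_ez^e-a_0$, and put $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]/(L)$. The *rank* $r(T)$ of a finite set $T\subset\mathbb Z^d$ is the dimension of the span of $\{z^x:x\in T\}$ in $\mathcal R$. The set is *independent* if $r(T)=|T|$.

**Lemma 1.** *A vector $\lambda\in\mathbb R^\Pi$ is orthogonal to $\ker B$ if and only if $\sum_x\lambda_xz^x=0$ in $\mathcal R$. Hence $r(T)=\dim(\ker B)|_T$ for $T\subset\Pi$. Moreover, every finite subset of a hyperplane $\{x_1=i\}$ is independent.*

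**Proof.** The orthogonal complement of $\ker B$ is the row space of $B$. It corresponds to the products $qL$ with $q$ supported in $\Pi^\circ$. Multiplying a nonzero $q$ by $L$ raises the largest exponent of each variable by one and lowers the smallest by one. So $qL$ is supported in $\Pi$ exactly when $q$ is supported in $\Pi^\circ$, and it is never supported in a hyperplane $\{x_1=i\}$. Since $L$ is real, real and complex ranks agree. □

Thus $T\subset\Pi$ is independent exactly when arbitrary data on $T$ can be interpolated by a solution of $Bu=0$.

## 3 Pricing

All limits of prices are taken as $M\to\infty$, $\delta\to0$ and $n\delta\to\infty$. Constants denoted by $C$ do not depend on $M,\delta,n$ or the smoothing parameter $\alpha>0$.

Simulate $M$ independent paths $X^j$, with payoffs $Z_k^j$. Start with the cash flows $y_j=Z_N^j$ and with $\hat c_N=0$. For $k=N-1,\dots,1$, let $\xi_j\in\Pi$ be the node nearest to $X^j_{t_k}$, and put $(Ac)_j=c(\xi_j)$. Let $\hat c_k$ be the minimizer of least norm of
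$$\|y-Ac\|^2+\alpha\|Bc+v/\Delta t\|^2,\qquad v(x)=\min\{1,\max\{\Phi_{k+1}(\delta x),\hat c_{k+1}(x)\}\}.\tag{2}$$
Write $\hat y=A\hat c_k$, and replace $y_j$ by $Z_k^j$ whenever $\hat y_j<Z^j_k$. The price $\hat V$ is the average of the final cash flows.

This is the method of [9], with the grid taken uniform in $X$ instead of in the prices. Two conventions are added, because empty cells are allowed here: the choice of minimizer and the truncation of $v$ at the payoff bound.

### 3.1 The fitted values

Fix a date, and let $r=r(\{\xi_1,\dots,\xi_M\})$.

**Lemma 2.** *The fitted values satisfy $\hat y=g+H(y-g)$, where $g\in[0,1]^M$ depends only on $v$ and the nodes $\xi_j$. The matrix $H$ depends only on $\alpha$ and the nodes. It is symmetric, satisfies $0\le H\le I$, is the identity on $A\ker B$, and*
$$r\le\operatorname{tr}H\le r+CM\delta/\alpha.\tag{3}$$

**Proof.** For $w\in\mathbb R^{\Pi^\circ}$, let $Gw$ be the solution of $BGw=-w$ which vanishes outside $\Pi^\circ$. Consider the walk with jump rates $a_e$, killed at rate $1/\Delta t$ and on leaving $\Pi^\circ$. Then $G(x,x')$ is the expected time it spends at $x'$ when started at $x$. Hence $G\ge0$ and $\sum_{x'}G(x,x')\le\Delta t$.

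Without killing, the displacement of the first coordinate at time $t$ is a difference of independent Poisson variables with means at least $t/(4\delta^2)$. Its atoms are therefore at most $C\delta/\sqrt t$. Integrating against $e^{-t/\Delta t}$ gives $G(x,x')\le C\delta$, and so $\sum_{x'}G(x,x')^2\le C\delta$.

Put $g=AGv/\Delta t\in[0,1]^M$. Every $c$ can be written uniquely as $Gv/\Delta t+Gw+u$ with $u\in\ker B$, and (2) becomes
$$\|y-g-AGw-Au\|^2+\alpha\|w\|^2.$$
Let $P$ be the orthogonal projection onto $A\ker B$, which has rank $r$ by Lemma 1, and let $\Gamma=(I-P)AG$. Minimizing first over $u$ and then over $w$ gives
$$H=P+\Gamma(\Gamma^T\Gamma+\alpha I)^{-1}\Gamma^T.$$
The second term lies between $0$ and $I-P$. Its trace is at most $\alpha^{-1}\sum_j\sum_{x'}G(\xi_j,x')^2\le CM\delta/\alpha$. □

Call the index $j$ *free* if $z^{\xi_j}$ is not in the span of $\{z^{\xi_i}:i\ne j\}$. By Lemma 1, the $j$th unit vector then belongs to $A\ker B$, so $\hat y_j=y_j$ for all data and all $\alpha$. A path which is free at every date ends with the cash flow $\max_kZ^j_k$. If $q_k$ is the probability that a given path is not free at $t_k$, it follows that
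$$\mathbb E|\hat V-V^*|\le M^{-1/2}+\sum_{k<N}q_k.\tag{4}$$

### 3.2 Few paths and many paths

**Proposition 1.** *For every $k<N$,*
$$q_k\le M\Big(\frac{\delta}{\sqrt{2\pi t_k}}\Big)^{d-1}+\mathbb P(\|X_{t_k}\|_\infty>n\delta).$$
*In particular, if $M\delta^{d-1}\to0$, then $\hat V\to V^*$ in $L^1$ for every contract and every choice of $\alpha$, including data-driven choices.*

**Proof.** Condition on the other paths, and let $F$ be the set of $x\in\mathbb Z^d$ for which $z^x$ is in the span of their monomials. By Lemma 1, $F$ has fewer than $M$ points in each hyperplane $\{x_1=i\}$. Given its first coordinate, the lattice point nearest to $X_{t_k}/\delta$ has atoms at most $(\delta/\sqrt{2\pi t_k})^{d-1}$. This lattice point is the node of the path when $\|X_{t_k}\|_\infty\le n\delta$. The bound follows, and (4) gives the convergence. □

The next result uses the customary assumption that there are no ties (cf. [4]).

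**Proposition 2.** *Assume that $\mathbb P(f_k(X_{t_k})=Z_k)=0$ for $k<N$, and that $\alpha$ is deterministic with*
$$\alpha/\delta\to\infty,\qquad \alpha|\Pi|/M\to0.\tag{5}$$
*Then $\hat V\to V$ in $L^1$. If $M\delta^{d-1}\to\infty$, then $n$ and $\alpha$ can be chosen so that $n\delta\to\infty$ and (5) holds.*

**Proof.** Since $r\le|\Pi\setminus\Pi^\circ|\le C\delta|\Pi|$, (3) and (5) give $\operatorname{tr}H=o(M)$, uniformly in the sample.

At date $k$, let $Y=(Y_k^j)_j$ and $f=(f_k(X^j_{t_k}))_j$. Assume inductively that $\mathbb E\|y-Y\|^2=o(M)$, which is trivial for $k=N-1$. Write
$$\hat y-f=H(y-Y)+H(Y-f)+\big(g+H(f-g)-f\big).$$
The first term has expected squared norm $o(M)$. Given the states at $t_k$, the entries of $Y-f$ are independent and centered, with variances at most one. So the second term has expected squared norm at most $\mathbb E\operatorname{tr}H^2=o(M)$.

The third term is, up to sign, the residual in (2) for the data $f$. Its squared norm is at most the value of that objective at $c(x)=f_k(\delta x)$. Since $f_k$ has bounded derivatives, this value is at most
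$$CM\delta^2+\#\{j:\|X^j_{t_k}\|_\infty>n\delta\}+C\alpha|\Pi|.$$
Hence $\mathbb E\|\hat y-f\|^2=o(M)$.

For any $\epsilon>0$, the expected fraction of decisions which differ from the optimal ones is thus at most $\mathbb P(|f_k(X_{t_k})-Z_k|\le\epsilon)+o(1)$. Letting $\epsilon\to0$ completes the induction, and the law of large numbers gives $\hat V\to V$.

For the last statement, let $n\delta\to\infty$ so slowly that $\delta|\Pi|/M\to0$, and take $\alpha=(\delta M/|\Pi|)^{1/2}$. □

## 4 The interpolation threshold

From now on $d=2$. Until Corollary 1, $L$ is any operator of the form (1), and its coefficients may depend on $\delta$.

Let $\mu$ be a probability measure on $\mathbb R^2$ with a bounded density. Take an infinite independent sample from $\mu$, divide it by $\delta$, and round to the nearest lattice points $x^1,x^2,\ldots\in\mathbb Z^2$. Put $S=\{x^1,\dots,x^M\}$.

Let $\nu$ range over the four vectors $(\pm1,\pm1)$. A *rectangle* will always mean a set
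$$R=\{x\in\mathbb R^2:\langle\nu,x\rangle\le b_\nu\text{ for all }\nu\},\qquad b_\nu+b_{-\nu}>0.$$
It is *rational* if all $b_\nu$ are. Put $p(R)=\sum_\nu b_\nu$, which is the Euclidean perimeter divided by $\sqrt2$. For a finite, possibly empty, family $U$ of rectangles, let $p(U)=\sum_{R\in U}p(R)$, and let $\mu(U)$ be the measure of their union. Define
$$\rho(\gamma)=\inf_U\big\{p(U)+\gamma(1-\mu(U))\big\},\qquad h(\mu)=\inf_R\frac{p(R)}{\mu(R)}.\tag{6}$$
The Cheeger-type constant $h(\mu)$ is finite, and it is positive because $\mu(R)\le\min\{1,Cp(R)^2\}$. By subadditivity of $\mu$,
$$\rho(\gamma)=\gamma\ \text{ for }\gamma\le h(\mu),\qquad\rho(\gamma)<\gamma\ \text{ for }\gamma>h(\mu).$$

### 4.1 The curve of the operator

The rank will be computed on the curve $L=0$. Only standard facts on algebraic curves are used (see [10], Chapter IV).

The polynomial $L$ is irreducible. Indeed, its Newton polygon has only one nontrivial decomposition as a Minkowski sum of lattice polygons, namely into two primitive diagonal segments. A factorization would thus consist of two binomials, whereas $L$ has five terms.

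Let $K$ be the fraction field of $\mathcal R$, and let $\mathcal C$ be the smooth projective curve with function field $K$. The equation $z_2L=0$ is quadratic in $z_2$, and its discriminant is $z_1^{-2}$ times a quartic in $z_1$. Hence $\mathcal C$ has genus at most one, and $z_1$ has degree two on $\mathcal C$. By symmetry, so has $z_2$.

Put $w=1/z_1$ and $\tau=z_2/z_1$. Then
$$wL=a_{e_1}+a_{e_2}\tau-a_0w+w^2(a_{-e_1}+a_{-e_2}/\tau).$$
By the implicit function theorem, there is a point of $\mathcal C$ with local parameter $w$ at which
$$\tau=\tau_0+(a_0/a_{e_2})w+O(w^2),\qquad\tau_0=-a_{e_1}/a_{e_2}\ne0.\tag{7}$$
Using the reflections $z_i\mapsto1/z_i$, one obtains four points $\infty_\nu$ such that $z^x$ has order $-\langle\nu,x\rangle$ at $\infty_\nu$. They account for all zeros and poles of $z_1$ and $z_2$.

Identify $D\in\mathbb Z^4$ with the divisor $\sum_\nu D_\nu\infty_\nu$. Let $\mathcal L(D)$ be the space of functions in $K$ which have order at least $-D_\nu$ at each $\infty_\nu$ and no other poles. By the Riemann-Roch theorem,
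$$\deg D\le\dim\mathcal L(D)\le\max\{\deg D+1,0\}.\tag{8}$$
Raising one entry of $D$ by one raises this dimension by at most one.

For a rectangle $R$, let $\mathcal L_R=\mathcal L(D)$ with $D_\nu=\lfloor b_\nu/\delta\rfloor$. Then $z^x\in\mathcal L_R$ exactly when $\delta x\in R$, and $\dim\mathcal L_R\le p(R)/\delta+1$. Finally, put $\mathcal L_U=\sum_{R\in U}\mathcal L_R$.

### 4.2 The rank of the sample

Three lemmas are needed. The first shows that $m$ points on one diagonal move a side of a rectangle by $m$ steps.

**Lemma 3.** *Let $D'=D+m\infty_\nu$, where $m\ge1$. Let $T$ be a set of $m$ lattice points with $z^x\in\mathcal L(D')$ and $\langle\nu,x\rangle=D'_\nu$ for all $x\in T$. Then*
$$\mathcal L(D')=\mathcal L(D)+\operatorname{span}\{z^x:x\in T\}.$$

**Proof.** By symmetry, take $\nu=(1,1)$. Then $z^x=w^{-D'_\nu}\tau^{x_2}$ for $x\in T$, with distinct exponents $x_2$. A nontrivial combination of $m$ distinct powers of $\tau$ vanishes at $\tau_0$ to order at most $m-1$. This follows by applying $(\tau\,d/d\tau)^i$ for $0\le i<m$, which gives a Vandermonde system. By (7), the order in $w$ is the same. So the $m$ monomials are independent modulo $\mathcal L(D)$, while $\dim\mathcal L(D')/\mathcal L(D)\le m$. □

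For $F\subset\mathbb Z^2$, let $\bar F=\bigcup_{x\in F}\delta\big(x+[-\frac12,\frac12)^2\big)$ be the union of its cells. The next lemma shows that a set of positive density spans almost all of a rectangle.

**Lemma 4.** *Along a sequence $\delta\to0$, let $E\subset K$ be finite-dimensional subspaces over $\mathbb C$, and let $F=\{x:z^x\in E\}$. Assume that the indicator of $\bar F$ converges weak-star in $L^\infty(\mathbb R^2)$ to $\varphi$. Then every Lebesgue point $x_*$ of $\varphi$ with $\varphi(x_*)>0$ lies in a rational rectangle $R$ such that*
$$\delta\big(\dim(E+\mathcal L_R)-\dim E\big)\to0.$$

**Proof.** Let $\beta=\varphi(x_*)$, $\eta=\beta/10$ and $R_s=\{x:\langle\nu,x-x_*\rangle\le s\text{ for all }\nu\}$. With $\nu'$ a diagonal vector $(\pm1,\pm1)$ orthogonal to $\nu$, consider the strip
$$(1+\eta)s<\langle\nu,x-x_*\rangle\le(1+2\eta)s,\qquad|\langle\nu',x-x_*\rangle|\le s.$$
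Its area is $\eta s^2$. Since $x_*$ is a Lebesgue point, there is an $s_0>0$ such that the integral of $\varphi$ over each of the four strips exceeds $\beta\eta s^2/2$ for all $s\le s_0$.

Fix $s\le s_0$ and let $\delta$ be small. Each strip contains more than $\beta\eta s^2/(2\delta^2)$ points of $\delta F$, which lie on at most $\eta s/\delta+1$ level lines of $\langle\nu,\cdot\rangle$. One of these lines therefore carries at least $\beta s/(3\delta)$ of the points. In lattice units, its level exceeds the $\nu$-entry of the divisor of $R_s$ by an integer $m$ with
$$1\le m\le2\eta s/\delta+1\le\beta s/(3\delta).$$
The points satisfy the other three inequalities which define $R_s$, so Lemma 3 applies. It still applies after the other three entries of the divisor have been raised. Treating the four sides in turn gives
$$\mathcal L_{R_{(1+\eta)s}}\subset E+\mathcal L_{R_s}.$$

Now fix $i\ge1$ and put $s=s_0(1+\eta)^{-i}$. Iterating $i$ times gives $\mathcal L_{R_{s_0}}\subset E+\mathcal L_{R_s}$ for small $\delta$. Hence
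$$\limsup\ \delta\big(\dim(E+\mathcal L_{R_{s_0}})-\dim E\big)\le4s_0(1+\eta)^{-i}.$$
Let $i\to\infty$, and take any rational rectangle with $x_*\in R\subset R_{s_0}$. □

Disjoint rectangles may be linearly dependent. The third lemma shows that, up to a bounded error, the loss of rank is explained by enclosing groups of them in larger rectangles. Maxima of divisors are taken entrywise.

**Lemma 5.** *For any $D^1,\dots,D^m\in\mathbb Z^4$, there is a partition of $\{1,\dots,m\}$ into blocks $J$ such that*
$$\dim\sum_{i=1}^m\mathcal L(D^i)\ge\sum_J\deg\max_{i\in J}D^i-4m^2.$$

**Proof.** Put $\Sigma=\sum_\nu\infty_\nu$. Since the genus is at most one, $\mathcal C$ has a nonzero holomorphic vector field. This gives a derivation $\partial$ of $K$ with kernel $\mathbb C$ and with $\partial\mathcal L(D)\subset\mathcal L(D+\Sigma)$ for all $D\in\mathbb Z^4$. For $l\ge0$, let
$$\mathcal N_l=\Big\{(f_1,\dots,f_m):f_i\in\mathcal L(D^i+l\Sigma),\ \sum_if_i=0\Big\},$$
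and let $\mathcal W_l\subset K^m$ be the span of $\mathcal N_l$ over $K$. The spaces $\mathcal W_l$ increase and have dimension at most $m-1$. Hence $\mathcal W_l=\mathcal W_{l+1}=:\mathcal W$ for some $l\le m-1$, which is now fixed.

Since $\partial\mathcal N_l\subset\mathcal N_{l+1}$, the space $\mathcal W$ is stable under $\partial$. The derivative of a vector in its reduced echelon basis belongs to $\mathcal W$ and vanishes at all pivot positions, so it is zero. Thus $\mathcal W$ has a basis in $\mathbb C^m$, and it is the annihilator in $K^m$ of
$$\mathcal A=\Big\{a\in\mathbb C^m:\sum_ia_if_i=0\text{ for all }f\in\mathcal N_l\Big\}.$$

If $a\in\mathcal A$ and $f\in\mathcal N_l$, then $(a_if_i)_i\in\mathcal N_l$. So $\mathcal A$ is closed under entrywise multiplication, and it contains $(1,\dots,1)$. Such an algebra consists of the vectors which are constant on the blocks $J$ of some partition. Consequently $\mathcal W$ is the space of vectors whose entries sum to zero on each block. It follows that $\mathcal N_l=\bigoplus_J\mathcal N_J$, where $\mathcal N_J$ consists of the elements supported in $J$, and that the span of $\mathcal N_J$ over $K$ has dimension $|J|-1$.

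Write $\tilde D^i=D^i+l\Sigma$ and $\tilde D^J=\max_{i\in J}\tilde D^i$. Summation is a surjective map of sheaves $\bigoplus_{i\in J}\mathcal O(\tilde D^i)\to\mathcal O(\tilde D^J)$. Its kernel $\mathcal E_J$ is a vector bundle of rank $|J|-1$, with
$$H^0(\mathcal E_J)=\mathcal N_J,\qquad\deg\mathcal E_J=\sum_{i\in J}\deg\tilde D^i-\deg\tilde D^J.$$
Choose $|J|-1$ sections which are independent over $K$. They define an injection $\mathcal O^{|J|-1}\to\mathcal E_J$, whose cokernel is a torsion sheaf of length $\deg\mathcal E_J$. Therefore $\dim\mathcal N_J\le|J|-1+\deg\mathcal E_J$. Together with (8), this gives
$$\dim\sum_i\mathcal L(\tilde D^i)=\sum_i\dim\mathcal L(\tilde D^i)-\dim\mathcal N_l\ge\sum_J\deg\tilde D^J-m.$$
Passing from the $\tilde D^i$ to the $D^i$ lowers the left side by at most $4lm\le4m(m-1)$. Since $\tilde D^J\ge\max_{i\in J}D^i$, the lemma follows. □

The entrywise maximum of the divisors of several rectangles is the divisor of a rectangle which contains them. So for every family $U$ and every $\delta$, there is a family $U'$ whose union contains that of $U$, with
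$$\delta\dim\mathcal L_U\ge p(U')-8|U|^2\delta.\tag{9}$$

**Proposition 3.** *Let $d=2$, let $L$ be of the form (1), and let $\mu$ have a bounded density. If $M\delta\to\gamma\in(0,\infty)$, then*
$$\delta\,r(S)\to\rho(\gamma)\quad\text{in }L^2.$$

**Proof.** For a family $U$, put
$$E_U=\mathcal L_U+\operatorname{span}\{z^x:x\in S\},$$
so that $r(S)=\dim E_\emptyset$. Changing one sample point changes $\dim E_U$ by at most one. The Efron-Stein inequality therefore gives
$$\operatorname{Var}(\delta\dim E_U)\le M\delta^2\le C\delta.\tag{10}$$
It suffices to show that $\delta\,\mathbb Er(S)\to\rho(\gamma)$. The upper bound follows from
$$r(S)\le\dim\mathcal L_U+\#\Big\{j\le M:\delta x^j\notin\bigcup U\Big\}.$$

For the lower bound, take any sequence $\delta\to0$. Pass to a summable subsequence along which $\delta\,\mathbb E\dim E_U$ has a limit $\lambda(U)$ for each of the countably many families of rational rectangles. By (10) and the Borel-Cantelli lemma, almost surely
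$$\delta\dim E_U\to\lambda(U)\quad\text{for all such }U.\tag{11}$$
It must be shown that $\lambda(\emptyset)\ge\rho(\gamma)$.

Call a rational rectangle $R$ *absorbed* if $\lambda(\{R\})=\lambda(\emptyset)$. Let $O$ be the union of all absorbed rectangles, which is a deterministic set. Given $\epsilon>0$, choose a finite family $U$ of absorbed rectangles with $\mu(U)\ge\mu(O)-\epsilon$. Since
$$0\le\dim E_U-\dim E_\emptyset\le\sum_{R\in U}(\dim E_{\{R\}}-\dim E_\emptyset),$$
it holds that $\lambda(U)=\lambda(\emptyset)$.

Let $F=\{x\in\mathbb Z^2:z^x\in E_U\}$. We claim that
$$\mu(\bar F\setminus O)\to0\quad\text{almost surely.}\tag{12}$$
Fix an outcome for which (11) holds. Every subsequence has a further subsequence along which the indicator of $\bar F$ converges weak-star to some $\varphi$. By Lemma 4 and (11), each Lebesgue point of $\varphi$ with $\varphi>0$ lies in a rational rectangle $R$ with $\lambda(U\cup\{R\})=\lambda(U)=\lambda(\emptyset)$. Since $\lambda$ is monotone, $R$ is absorbed. Thus $\varphi=0$ almost everywhere outside $O$. As $\mu$ has a density, (12) follows. By bounded convergence,
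$$\limsup\mathbb E\mu(\bar F)\le\mu(O)\le\mu(U)+\epsilon.$$

Finally, add the monomials of $x^1,\dots,x^M$ to $\mathcal L_U$ one at a time. Let $F_j\subset F$ be the set of $x$ for which $z^x$ is in the space obtained after $j$ steps. Step $j$ raises the dimension unless $x^j\in F_{j-1}$. By independence, this event has probability $\mathbb E\mu(\bar F_{j-1})\le\mathbb E\mu(\bar F)$. Using (9),
$$\begin{aligned}\delta\,\mathbb E\dim E_U&\ge\delta\dim\mathcal L_U+M\delta\big(1-\mathbb E\mu(\bar F)\big)\\&\ge p(U')+\gamma(1-\mu(U'))-\gamma\epsilon-o(1)\\&\ge\rho(\gamma)-\gamma\epsilon-o(1).\end{aligned}$$
Hence $\lambda(\emptyset)=\lambda(U)\ge\rho(\gamma)-\gamma\epsilon$, and $\epsilon$ was arbitrary. □

### 4.3 Exact interpolation

Below $h(\mu)$, Proposition 3 still allows $o(M)$ linear relations. To exclude them, a bound on *circuits*, that is, minimal dependent sets, is needed.

**Lemma 6.** *A circuit with $m$ points has $m\ge3$ and diameter at most $4m$ in the maximum norm.*

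**Proof.** A circuit $T$ is the support of $qL$ for some nonzero real Laurent polynomial $q=\sum_x\phi(x)z^x$. The Newton polygon of $qL$ is two-dimensional, so $m\ge3$. For $x\notin T$,
$$a_0\phi(x)=\sum_ea_e\phi(x-e).\tag{13}$$

Call the connected components of $\{\phi>0\}$ and of $\{\phi<0\}$ in the square lattice *domains*, and let $s$ be their number. In each domain, take a rightmost point among those where $|\phi|$ is largest. By (1), equation (13) fails there. So $T$ has at least $s$ points in the support of $\phi$.

In each column which meets the support of $\phi$, mark the point immediately above the highest point of the support. At most $m-s$ marked points are in $T$. Let $l$ be the number of the others. By (13), each of these has a positive and a negative neighbour. Join it to one neighbour of each sign, and also to the point at infinity by the upward vertical ray. The rays are disjoint and avoid the support.

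Contracting each domain gives a simple bipartite planar graph with $l+s+1$ vertices and $3l$ edges. If $l\ge1$, Euler's formula gives $3l\le2(l+s+1)-4$. So $l\le2s$ in all cases, and the support meets at most $m+s\le2m$ columns.

The support cannot be separated by two adjacent empty columns. Otherwise $q=q_1+q_2$, where $q_1L$ and $q_2L$ are nonzero and have disjoint supports, which contradicts the minimality of $T$. Hence $T$ has width at most $2(2m-1)+2=4m$. The same argument applies to rows. □

**Proposition 4.** *Under the assumptions of Proposition 3,*
$$\mathbb P(S\text{ is independent})\to\begin{cases}1,&\gamma<h(\mu),\\0,&\gamma>h(\mu).\end{cases}$$

**Proof.** Since the density is bounded, $\mathbb E(M-|S|)\le CM^2\delta^2=O(1)$. If $\gamma>h(\mu)$, then $\rho(\gamma)<\gamma$, and the claim follows from Proposition 3.

Let $\gamma<h(\mu)$. Denote by $q(m)$ the probability that the monomial of $x^m$ is in the span of those of $x^1,\dots,x^{m-1}$. It is nondecreasing in $m$. With $M'=\lfloor h(\mu)/\delta\rfloor$, Proposition 3 gives
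$$(M'-M)\,q(M)\le\sum_{m\le M'}q(m)=M'-\mathbb E\,r(\{x^1,\dots,x^{M'}\})=o(1/\delta).\tag{14}$$
So $q(M)\to0$. By symmetry, the expected number of indices $j\le M$ which are not free is $Mq(M)=o(1/\delta)$. No index whose point lies in a circuit of $S$ is free. By Markov's inequality, for each $\epsilon>0$, the probability that $S$ contains a circuit with more than $\epsilon/\delta$ points tends to zero.

By Lemma 6, the probability that $S$ contains a circuit with exactly $m$ points is at most
$$\binom Mm(Cm^2\delta^2)^{m-1}\le eM(C'm\delta)^{m-1}.$$
Take $\epsilon=1/(2C')$. The sum over $3\le m\le\epsilon/\delta$ is at most $eM\sum_{m\ge3}(C'm\delta)^22^{3-m}=O(\delta)$. □

The consequence for pricing can now be stated. Let $h_*$ be the constant $h$ of the standard normal law on $\mathbb R^2$. By translation and scaling, the law of $X_t$ has the constant $h_*\sqrt t$.

**Corollary 1.** *Consider the algorithm of Section 3 with $d=2$ and $M\delta\to\gamma\in(0,\infty)$.*

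1. *If $\gamma<h_*\sqrt{t_1}$, then $\hat V\to V^*$ in $L^1$ for every contract and every choice of $\alpha$.*
2. *If $\alpha$ is deterministic and $\alpha/\delta\to\infty$, then at date $k$ the degrees of freedom satisfy $\delta\operatorname{tr}H\to\rho(\gamma)$ in $L^1$, where $\mu$ is the law of $X_{t_k}$.*
3. *If, in addition to the assumptions of part 2, $\gamma>h_*\sqrt{t_1}$, then there is a contract with $\liminf\mathbb E\hat V<V^*$.*

**Proof.** The nodes $\xi_j$ differ from the nearest points of the infinite lattice only for paths outside the grid, and the expected fraction of such paths tends to zero. So Proposition 3 holds for the $\xi_j$. Part 2 follows from (3). Under the assumption of part 1, the argument in (14) gives $q_k\to0$ at every date, and (4) applies.

For part 3, let $\Phi_1$ be a constant $\kappa\in(0,1)$, let $\Phi_2$ be the indicator of a half-plane, and let $\Phi_k=0$ for $k>2$. Then $\hat c_k=0$ for $k\ge2$. At the first date, $y_j=Z^j_2\in\{0,1\}$, the vector $v$ is deterministic, and $\hat y$ does not depend on $\kappa$.

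The function $\sigma^2(x)=\operatorname{Var}(Z_2\mid X_{t_1}=x)$ is bounded below by a positive constant on each compact set. By part 2, $\mathbb E\operatorname{tr}(I-H)/M$ has a positive limit, and $0\le H_{jj}\le1$. Conditioning on the states at $t_1$, one finds an $\epsilon\in(0,\frac12)$ such that, eventually,
$$\mathbb E\langle y-g,y-\hat y\rangle=\mathbb E\langle y-g,(I-H)(y-g)\rangle\ge\mathbb E\sum_j(1-H_{jj})\sigma^2(X^j_{t_1})\ge2\epsilon M.$$

Let $J$ be the set of $j$ for which either $y_j=1$ and $\hat y_j<1-\epsilon$, or $y_j=0$ and $\hat y_j>\epsilon$. Since $g_j\in[0,1]$, it holds that $(y_j-g_j)(y_j-\hat y_j)\le\epsilon$ for $j\notin J$. Also $\|y-\hat y\|^2\le M$. Thus
$$\langle y-g,y-\hat y\rangle\le\epsilon M+\sqrt{M|J|},$$
which gives $\mathbb E|J|\ge\epsilon^2M$.

A path of the first kind receives $\epsilon$ less than its maximal payoff when $\kappa=1-\epsilon$. A path of the second kind does so when $\kappa=\epsilon$. No path receives more than its maximal payoff. The values of $V^*-\mathbb E\hat V$ for these two contracts therefore eventually sum to at least $\epsilon^3$, so one of them has the stated property. □

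## 5 Numerical examples

The numbers in this section are evaluations of the formulas above. Suppose that $\mu$ has a log-concave density which is invariant under a quarter turn about the origin. Marginals of log-concave functions are log-concave [14], so $\mu(R)$ is a log-concave function of $(b_\nu)$. Averaging over the four rotations shows that, for a given $p(R)=p$, the largest mass is
$$m(p)=\mu\{x:|x_1|+|x_2|\le p/4\}.$$

### 5.1 Uniform sampling

Let $\mu$ be uniform on $[-\frac12,\frac12]^2$, and let $\delta=1/\ell$ with $\ell=2n+1$. The sample is then uniform on the $\ell\times\ell$ grid $\Pi$. Here
$$m(p)=\frac{p^2}8\ \text{ on }[0,2],\qquad m(p)=1-\frac{(4-p)^2}8\ \text{ on }[2,4],$$
and $m(p)=1$ for $p\ge4$. Since $m'$ is symmetric and unimodal on $[0,4]$, it holds that $m(p+p')\ge\min\{1,m(p)+m(p')\}$. So at most one rectangle is needed in (6). Minimizing $p+\gamma(1-m(p))$ gives
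$$h(\mu)=2+\sqrt2,\qquad\rho(\gamma)=\begin{cases}\gamma,&\gamma\le2+\sqrt2,\\4-2/\gamma,&\gamma\ge2+\sqrt2.\end{cases}$$

Take $L$ to be the discrete Laplacian, and fix $\epsilon>0$. With probability tending to one, discrete harmonic functions interpolate arbitrary data at $(2+\sqrt2-\epsilon)\ell$ random nodes. At $(2+\sqrt2+\epsilon)\ell$ random nodes they do not, although they form a space of dimension $4\ell-4$.

### 5.2 Black-Scholes sampling

For the standard normal law, $m(p)=\operatorname{erf}(p/8)^2$. Hence
$$h_*=\min_{p>0}\frac{p}{\operatorname{erf}(p/8)^2}\approx11.26.$$
The minimizing square carries about 70% of the mass. The threshold $M\sim h_*\sqrt{t_1}/\delta$ does not depend on how fast the extent $n\delta$ of the grid grows.

Consider sizes close to those in [9]: $M=10^4$, $N=10$, $\Delta t=0.1$ and $n=100$, with $\delta=0.03$ and $\theta=0$. For two assets the asymptotic threshold is about 120 paths, far below $M$. For five assets Proposition 1 gives $\sum_kq_k<0.04$. On average, more than 96% of the paths then receive their maximal payoff, whatever the value of $\alpha$.

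## 6 Conclusions

With several assets, stability of the price with respect to the smoothing parameter is not evidence of accuracy. When $M\delta^{d-1}$ is small, all values of $\alpha$ give nearly the same answer, and that answer is the prophet's value. Under the assumptions of Proposition 2, the whole range $\delta\ll\alpha\ll M/|\Pi|$ gives the correct price. For two assets and $M$ of order $1/\delta$, the degrees of freedom are given by (6) for every fixed $\alpha>0$.

The cause of the overfitting is the absence of boundary conditions. If the boundary values are prescribed, the proof of Lemma 2 applies with $P=0$ and gives $\operatorname{tr}H\le CM\delta/\alpha$.

The results concern the exact minimizer of (2). The interpolating solutions may be very large away from the data, so rounding errors or an added ridge term can change what is observed. The limit of the price for finite $\gamma\ge h_*\sqrt{t_1}$ has not been identified. Neither has the sharp constant for $d\ge3$. In three dimensions there are discrete harmonic functions supported on a plane [3], and the arguments of Section 4 do not apply.
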